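\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\PF}{AP-EVV$_{pf}$}

\title{The Optimal Round Complexity of Asynchronous Parallel\\ Thresholding Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to constant factors, how many pulls are needed to classify $K$ arms against a threshold when up to $\tau$ pulls may be pending at any time. For rewards in $[0,1]$ with gaps $\Delta_k$ and variances $\sigma_k^2$, put $h_k=\sigma_k^2\Delta_k^{-2}+\Delta_k^{-1}$ and $H=\sum_kh_k$. \citet{zhong} obtained error probability $\epsilon$ once $n\gtrsim(1+\eta)H\log(nK/\epsilon)$, where $\eta$ bounds the ratio of pending to observed pulls on every arm. We give an anytime algorithm that knows none of $H,\epsilon,\tau,\eta$, needs no bound on that ratio, and succeeds once
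\[
n\gtrsim\sum_kh_k\log\frac{H}{\epsilon h_k}+\tau\log(2K).
\]
We prove a matching lower bound around every instance and for every $\epsilon\le1/8$. It also shows that the $O(\tau)$ overhead claimed in that work is unattainable. The results extend to rewards with a bounded moment of order $p\ge2$. For a constant feedback delay, we find the minimax number of pulls over a wide range of confidence levels.
\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a player samples from $K$ unknown distributions and uses past observations to choose what to sample next. The usual goals are to collect reward, to find the best arms, or to compare every arm with a fixed standard. We study the last goal, the thresholding problem of \citet{locatelli}: after $n$ rounds of one pull each, the player must report exactly which arms have mean at least $b$. The number of rounds needed for error probability $\epsilon$ is the \emph{round complexity}.

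\citet{zhong} brought two practical features into this problem. Their algorithms exploit small variances, and they keep issuing pulls while earlier ones are unfinished, as happens with parallel workers. Their work leaves three questions.
\begin{itemize}
\item Their bounds contain a factor $\log(nK)$. For sequential play with gaps alone, \citet{tao} found the right replacement. What is it when variances and pending pulls matter?
\item What do pending pulls cost? Their theorems offer a multiplicative cost $1+\eta$, which can be of order $\tau$, or an additive cost $O(\tau)$, which we show to be false.
\item What is the round complexity under a bound on a higher moment? They pose the lower bound as future work.
\end{itemize}

We answer these questions with Empirical Variance guided Voting (EVV). It has an asynchronous parallel version, AP-EVV, and a parameter free version, \PF. Table~\ref{tab} compares the guarantees.

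\begin{table}[h]
\caption{Round complexity for error probability $\epsilon$, up to constants. Here $S(\epsilon)=\sum_kh_k\log\frac{H}{\epsilon h_k}\le H\log\frac K\epsilon$ and $H_\Delta=\sum_k\Delta_k^{-2}$. The first two rows concern rewards in $[0,1]$.}\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.45}
\begin{tabular}{l|l|c}
\hline
 & Pending pulls & Rounds\\ \hline\hline
LSA \citep{tao} & none & $\sum_k\Delta_k^{-2}\log(H_\Delta\Delta_k^2/\epsilon)$\\
AP-EVT$_{pf}$ \citep{zhong} & ratio $\le\eta$ & $(1+\eta)H\log(nK/\epsilon)$\\ \hline
\PF\ [Theorem~\ref{thm:main}] & ratio $\le\eta$ & $(1+\eta)S(\epsilon)$\\
\PF\ [Theorem~\ref{thm:main}] & total $\le\tau$ & $S(\epsilon)+\tau\log(2K)$\\
Lower bound [Theorem~\ref{thm:lower}] & total $\le\tau$ & $S(\epsilon)+\tau\log(2K)$\\
Minimax rate [Theorem~\ref{thm:delay}] & constant delay $d$ & $H\log\frac K\epsilon+d+\frac{d\log K}{\log(2+d\log K/H)}$\\ \hline
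\end{tabular}
\end{table}

Our contributions are the following.
\begin{itemize}
\item The main result, Theorem~\ref{thm:main}, gives one anytime algorithm with round complexity $O(S(\epsilon)+\tau\log(2K))$. Already for $\tau=0$ it improves each of the earlier bounds in the table by a factor that can be arbitrarily large.
\item Theorem~\ref{thm:lower} matches this bound instance by instance. Together with Theorem~\ref{thm:tuned}, it identifies the coefficient of $\tau$ exactly as $1+\frac12+\dots+\frac1K$.
\item Theorem~\ref{thm:delay} treats a constant delay $d$. This is cheaper than general asynchrony, but it still costs more than $O(d)$.
\end{itemize}

\paragraph{Notations and definitions}
\begin{itemize}
\item Fix a known $p\in[2,\infty]$ and let $q=p/(p-1)$, with $q=1$ if $p=\infty$. The class $\cP_\infty$ consists of the distributions on $[0,1]$, and then $b\in(0,1)$. For $p<\infty$, the class $\cP_p$ consists of the distributions with $\E|X-b|^p\le1$.
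\item Arm $k\in[K]$ has distribution $\nu_k\in\cP_p$, mean $\mu_k\ne b$, variance $\sigma_k^2$ and gap $\Delta_k=|\mu_k-b|\le1$. The target is $U_b=\{k:\mu_k\ge b\}$. The output after $n$ rounds is $\hat U_b(n)$.
\item $h_k=\sigma_k^2\Delta_k^{-2}+\Delta_k^{-q}\ge1$ and $H=\sum_kh_k$. For $p=\infty$, this is the quantity $H_{\rm EVT}$ of \citet{zhong}.
\item The complexity at error probability $\epsilon$ is
\begin{equation}\label{eq:S}
S(\epsilon)=\sum_kh_k\log\frac{H}{\epsilon h_k}=\min\Big\{\sum_kh_k\log\frac1{\epsilon_k}:\ \epsilon_k>0,\ \sum_k\epsilon_k\le\epsilon\Big\}.
\end{equation}
The second equality is Gibbs' inequality. Thus $S(\epsilon)$ increases with each $h_k$, and $H\log(1/\epsilon)\le S(\epsilon)\le H\log(K/\epsilon)$.
\item $\cH_K=\sum_{i=1}^K1/i$. Logarithms are natural unless marked. The letters $c,C$ and the notation $O(\cdot)$ refer to universal positive constants.
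\end{itemize}

\paragraph{Organization}
Section 2 reviews earlier work, Section 3 states the algorithms and theorems, and Section 4 lists what remains open. The paper is theoretical and reports no experiments. The supplementary material contains the proofs.

\section{Related Works}

\citet{locatelli} showed that $H_\Delta$ governs the error exponent of fixed-budget thresholding. \citet{zhong} and \citet{mukherjee} gave variance-dependent bounds with logarithmic factors in $n$ and $K$. \citet{tao} matched, up to constants, the best allocation for known gaps, and \citet{ouhamma} greatly improved the constants. These last two analyses assume immediate feedback and do not adapt to variances. From \citet{tao} we take the idea of adding the logarithm of a sample size to the index, and the idea of measuring optimality against all sign patterns of an instance.

The term $\sum_kh_k\log(H/h_k)$ is a relative of the gap entropy of \citet{chenli} in fixed-confidence best arm identification; see \citet{aronow} and \citet{yao} for the recent work settling their conjecture. Voting over blocks is the median-of-means device \citep{nemirovsky}, which \citet{bubeck} used for heavy-tailed bandits. \citet{agrawal} treat best arm identification under moment bounds in the limit of vanishing error probability.

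Delayed feedback is studied by \citet{joulani} for regret and by \citet{grover} for best arm identification. Lower bounds on the number of batches in pure exploration appear in \citet{agarwal}, \citet{taozhang} and \citet{tuynman}. Our constant-delay lower bound uses a ladder of increasingly hard arms, an idea from that literature and in particular from \citet{taozhang}. Batch models do not cover a pull that stays pending while many later pulls return.

Two further ideas come from outside bandits. The harmonic sum arises as it does in cup games \citep{dietz}. The analysis of \PF\ follows the work-versus-depth argument for greedy parallel scheduling \citep{graham,brent}.

\section{Algorithms and Results}

In each round the player pulls one arm. A \emph{schedule} then returns any subset of the pending pulls. It may depend on past pulls and returned rewards, but not on the values of pending rewards. Formally, the $i$-th returned reward of arm $k$ is $X_{k,i}$, and the variables $X_{k,i}\sim\nu_k$ are independent. After round $t$, arm $k$ has $T_k(t)$ returned pulls and $\tau_k(t)$ pending pulls. We consider three conditions:
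\begin{itemize}
\item[$(P_\tau)$] $\sum_k\tau_k(t)\le\tau$ for all $t$;
\item[$(R_\eta)$] $\tau_k(t)\le\eta T_k(t)$ for all $k$ and $t$;
\item[$(D_d)$] the pull of round $t$ returns by the end of round $t+d$.
\end{itemize}
Here $\tau,d$ are nonnegative integers. Note that $(D_d)$ implies $(P_d)$.

\paragraph{The AP-EVT$_{pf}$ algorithm}
This algorithm has a weight $\delta\in[0,1]$ and starts from two observed rewards per arm. Theorem 5 of \citet{zhong} asserts that, for $p=\infty$ and under $(P_\tau)$ and $(R_\eta)$, it errs with probability at most $\epsilon$ whenever
\begin{equation}\label{eq:old}
n\ge C\big[(1+\delta\eta)H\log(nK/\epsilon)+(1-\delta)\tau\big].
\end{equation}
Their sequential guarantee is the case $\tau=\eta=0$. Table~\ref{tab} uses $\delta=1$, because the assertion fails for $\delta=0$ (Proposition~\ref{prop:false}).

\subsection{Empirical Variance Guided Voting (EVV)}

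For a block $x_1,\dots,x_u$ of rewards from one arm, let $W=\sum_i(x_i-b)$ and $V=\sum_i(x_i-b)^2$. Thus $V/u$ is the empirical variance plus the squared empirical gap. The \emph{vote} of the block is
\[
\operatorname{sign}(W)\quad\text{if }\ |W|>3\sqrt V+12u^{1/p},\qquad\text{and }0\text{ otherwise}.
\]
A sign is \emph{right} if it equals $\operatorname{sign}(\mu_k-b)$, and \emph{wrong} if it is the opposite sign.

Let $u\in\{1,2,4,\dots\}$ and $j\ge1$. Split $X_{k,1},\dots,X_{k,ju}$ into $j$ consecutive blocks of length $u$. If more than $j/2$ of them cast the same nonzero vote, we call $(u,j)$ a \emph{certificate} of arm $k$, with that sign and with \emph{value} $ue^{j/8}$. The index of arm $k$ is
\[
(\text{EVV})\qquad B_k(t)=\max\{ue^{j/8}:\ (u,j)\text{ is a certificate of arm }k,\ ju\le T_k(t)\},
\]
with $\max\varnothing=0$. It never decreases in $t$. The output $\hat U_b(t)$ consists of the arms whose maximizing certificate is positive, with ties broken arbitrarily.

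The factor $u$ in the value gives a hard arm a larger share of the error probability. Arm $k$ ever has a wrong certificate of value at least $M$ with probability $O(h_k/M)$. This reproduces the optimal split $\epsilon_k\propto h_k$ in \eqref{eq:S} without knowledge of $h_k$.

\subsection{Asynchronous Parallel Empirical Variance Guided Voting (AP-EVV)}

AP-EVV takes a level $M$ as input. Among the arms with index below $M$, it pulls one with the fewest pending pulls. If there is no such arm, it pulls any arm.

\begin{theorem}\label{thm:tuned}
Let $\epsilon\in(0,1/2]$ and $M=2^{14}H/\epsilon$. Under $(P_\tau)$, AP-EVV satisfies $\bP(\hat U_b(n)\neq U_b)\le\epsilon$ whenever
\[
n\ge2^{18}S(\epsilon)+\tau\cH_K.
\]
\end{theorem}

Both terms are necessary, even for a player who is told that each arm has one of two given distributions.

\begin{theorem}\label{thm:lower}
Let $\nu=(\nu_1,\dots,\nu_K)$ be an instance, let $\epsilon\in(0,1/8]$, and let $S(\epsilon)$ be the complexity of $\nu$. If $p=\infty$, put $\beta=\min\{b,1-b\}$. If $p<\infty$, assume $\|X-b\|_p\le1/2$ for every arm of $\nu$, and put $\beta=1/4$. There are $\nu_1',\dots,\nu_K'\in\cP_p$ such that the family $\mathcal F=\prod_k\{\nu_k,\nu_k'\}$ has the following properties.
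\begin{itemize}
\item[(a)] Every instance in $\mathcal F$ has complexity at most $27\beta^{-2}S(\epsilon)$.
\item[(b)] Under any fixed schedule, an $n$-round algorithm that errs with probability at most $\epsilon$ on every instance in $\mathcal F$ has $n\ge\beta S(\epsilon)/400$.
\item[(c)] For every $\tau$ there is a schedule satisfying $(P_\tau)$, depending only on the sequence of pulls, under which such an algorithm also has $n\ge(\tau+1)\cH_K$.
\end{itemize}
\end{theorem}

The schedule in (c) also yields a counterexample to \eqref{eq:old}.

\begin{proposition}\label{prop:false}
No algorithm guarantees error probability $\epsilon$ under condition \eqref{eq:old} with $\delta=0$ and a universal $C$. This remains true if it knows $H$ and is given two rewards of each arm in advance.
\end{proposition}

So Theorems 4 and 5 of \citet{zhong} fail for $\delta=0$. The gap is in the pigeonhole step of their proofs. It bounds $\sum_k\tau_k(t_k)$ by $\tau$, although the last-pull time $t_k$ differs between arms. This term vanishes when $\delta=1$.

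\subsection{Parameter Free Asynchronous Parallel Empirical Variance Guided Voting (\PF)}

When $M$ is unknown, the player cannot tell which arms are finished. Always pulling the arm of smallest index may waste $\tau$ pulls on each arm in turn. Algorithm~\ref{alg} favors small indices, but limits how fast the allocation of any arm can grow.

\begin{algorithm}[h]
\caption{\PF}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $K$, $b$, $p$
\ENSURE $\hat U_b(t)$ after every round $t$
\STATE $\lambda\gets\lceil\log_2(2K)\rceil$
\FOR{each \emph{epoch}, with $w=1,2,4,\dots$}
\STATE Set the quota $Q_k\gets\lceil w/4^\lambda\rceil$ for every arm $k$
\FOR{each \emph{stage} $r=1,\dots,8\lambda$}
\STATE List the arms in increasing order of their indices at the start of the stage
\STATE Go through the list once, pulling arm $k$ for $Q_k$ rounds; stop as soon as the stage has used $w$ rounds
\STATE If fewer than $w$ rounds were used, fill the stage with arbitrary pulls
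\STATE Double $Q_k$ for every arm that received its whole quota in Step 6
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]\label{thm:main}
Let $p\in[2,\infty]$, let all arms belong to $\cP_p$, and let $\epsilon\in(0,1/2]$. Let $S$ be $S(\epsilon)$ or any larger number. With probability at least $1-\epsilon$, \PF\ satisfies $\hat U_b(n)=U_b$ simultaneously for all $n\ge2^{25}N$, where
\[
N=\begin{cases}
S+\tau\log(2K)&\text{under }(P_\tau),\\[2pt]
(1+\eta)S&\text{under }(R_\eta),\\[2pt]
S+d+\dfrac{d\log(2K)}{\log(2+d\log(2K)/S)}&\text{under }(D_d).
\end{cases}
\]
\end{theorem}

We draw three consequences.
\begin{itemize}
\item By Theorem~\ref{thm:lower}, the first bound is optimal on every family $\mathcal F$, up to a factor depending only on $\beta$. Not knowing $H$, $\epsilon$, $\tau$ or $n$ costs only a constant.
\item The second bound replaces $\log(nK)$ in \eqref{eq:old} by the entropy of the vector $(h_k/H)_k$. This entropy never exceeds $\log K$, and it is $O(1)$ if the $h_k$ decay geometrically.
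\item For $p=\infty$ we have $h_k\le2\Delta_k^{-2}$, so $S(\epsilon)$ is at most twice the LSA bound in Table~\ref{tab}. If all gaps equal $\Delta$ and all variances are at most $\Delta$, it is smaller by a factor of order $1/\Delta$.
\end{itemize}

\subsection{Constant Delay}

The schedule in Theorem~\ref{thm:lower}(c) holds some pulls for a long time. The most regular alternative is the \emph{constant delay} $d$, which returns the pull of round $t$ exactly at the end of round $t+d$.

\begin{theorem}\label{thm:delay}
Let $b=1/2$, $K\ge2$, $\bar H\ge32K$, $d\ge1$ and $\epsilon\in(0,1/8]$. Let $n^*$ be the least budget with which some algorithm, under constant delay $d$, errs with probability at most $\epsilon$ on all instances in $\cP_p^K$ with $H\le\bar H$. Put
\[
\Phi=\bar H\log\frac K\epsilon+d+\frac{d\log K}{\log(2+d\log K/\bar H)}.
\]
Then $n^*\ge c\Phi$. If $\log(K/\epsilon)\le\exp(2\sqrt{\log K})$, then also $n^*\le C\Phi$.
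\end{theorem}

For example, take $\epsilon=1/8$ and $d=\lceil\bar H\log K\rceil$. Without delay, $O(d)$ rounds suffice. With delay, the optimal budget has order $d\log K/\log\log K$ as $K\to\infty$.

\section{Conclusion and Future Work}

With at most $\tau$ pending pulls, the round complexity of thresholding is $S(\epsilon)+\tau\log(2K)$ up to constants, and one anytime algorithm attains it.

Several questions remain. Our constants are large and unoptimized, and we do not improve the numerical exponents of \citet{ouhamma} when the variances are large. We do not claim that the dependence on $\eta$ is optimal. The upper bound of Theorem~\ref{thm:delay} excludes extremely small $\epsilon$, and in one range of $d$ it uses an algorithm that knows $\bar H$, $d$ and $\epsilon$. Return times that depend on the pending rewards lie outside our model.

\newpage
\begin{center}{\Large\bf Supplementary Material}\end{center}

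We first analyze the index, then prove Theorems~\ref{thm:tuned} and~\ref{thm:main}. The lower bounds follow, and the constant delay comes last.

\paragraph{Votes and certificates}

\begin{lemma}\label{lem:vote}
Consider a block of $u$ independent rewards from an arm with $h_k=h$. Its vote is wrong with probability at most $\min\{1/4,h/u\}$. If $u>900h$, its vote is right with probability at least $3/4$.
\end{lemma}

\begin{proof}
By symmetry, assume that $Y_i=X_i-b$ has mean $\Delta>0$. A wrong vote requires $W<0$. By Chebyshev's inequality this has probability at most $\sigma^2/(u\Delta^2)\le h/u$.

Put $v=\E V=u(\sigma^2+\Delta^2)$, $r=u^{1/p}$, $f=\sqrt V$ and $f_i=(V-Y_i^2)^{1/2}$. When $V>0$ we have $0\le f-f_i\le Y_i^2/\sqrt V$. Hence, in all cases, $\sum_i(f-f_i)^2\le\max_iY_i^2$. For $p<\infty$, Jensen's inequality gives $\E\max_iY_i^2\le(\sum_i\E|Y_i|^p)^{2/p}\le r^2$. For $p=\infty$ the bound $r^2=1$ is immediate.

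Since $f_i$ does not depend on $Y_i$, the Efron--Stein inequality \citep[Theorem 3.1]{blm} gives $\operatorname{Var}f\le\sum_i\E(f-f_i)^2\le r^2$. As $0\le\E f\le\sqrt v$,
\[
\E(f-\sqrt v)^2=2\sqrt v(\sqrt v-\E f)\le2\big(v-(\E f)^2\big)\le2r^2.
\]
So, with probability at least $1-\frac18-\frac19>\frac34$, we have both $|f-\sqrt v|\le4r$ and $|W-u\Delta|\le3\sqrt v$. On this event $W\ge-3\sqrt v\ge-3f-12r$, and the vote is not wrong.

Now let $u>900h$. Since $\sigma^2/\Delta^2+1\le h$, we have $\sqrt v\le u\Delta\sqrt{h/u}$. Since $\Delta^{-q}\le h$ and $q\le2$, we have $r=u^{1-1/q}\le u\Delta(h/u)^{1/q}\le u\Delta\sqrt{h/u}$. On the same event,
\[
W-3f-12r\ge u\Delta-6\sqrt v-24r\ge u\Delta\big(1-30\sqrt{h/u}\big)>0,
\]
so the vote is right.
\end{proof}

\begin{lemma}\label{lem:good}
Let $\epsilon\le1/2$ and $M=2^{14}H/\epsilon$. There are deterministic integers $s_k\ge1$ with $s:=\sum_ks_k\le2^{18}S(\epsilon)$, and an event $\mathcal G$ of probability at least $1-\epsilon$, on which the following hold for every arm $k$:
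\begin{itemize}
\item[(a)] every certificate of value at least $M$ is right;
\item[(b)] $B_k(t)\ge M$ whenever $T_k(t)\ge s_k$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix an arm and write $h=h_k$. Throughout, $u$ is a power of two.

Let $u\le900h$. By Lemma~\ref{lem:vote} and Hoeffding's inequality, $(u,j)$ is a wrong certificate with probability at most $e^{-j/8}$. The sum over $j$ with $ue^{j/8}\ge M$ is at most $(u/M)/(1-e^{-1/8})\le9u/M$. Summing over these $u$ gives at most $16200h/M$.

Let $u>900h$. A wrong certificate needs at least $(j+1)/2$ wrong votes. Its probability is therefore at most $2^j(h/u)^{(j+1)/2}\le2\cdot15^{1-j}h/u$. Summing first over $u\ge Me^{-j/8}$ and then over $j$ gives at most
\[
\frac{4h}{M}\sum_{j\ge1}15^{1-j}e^{j/8}\le\frac{5h}M.
\]

For (b), take $u\in(900h,1800h]$, $j=\lceil8\log(M/h)\rceil$ and $s_k=uj$. Then $ue^{j/8}\ge M$. By Lemma~\ref{lem:vote} and Hoeffding's inequality, $(u,j)$ fails to be a certificate with probability at most $e^{-j/8}\le h/M$.

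The total failure probability over all arms is at most $16206H/M\le\epsilon$. Finally, $\ell=\log(H/(\epsilon h))\ge\log2$, so $j\le8(14\log2+\ell)+1\le122\ell$. Thus $s_k\le2^{18}h\ell$.
\end{proof}

Call an arm \emph{open} while its index is below $M$. On $\mathcal G$, an open arm has $T_k<s_k$. Moreover, once no arm is open, the output is correct forever. The next two parts are deterministic arguments on $\mathcal G$.

\paragraph{Parameter-dependent case: Theorem~\ref{thm:tuned}}

\begin{proof}
Suppose an arm is open after round $n$. Then each of the choices for rounds $1,\dots,n+1$ is an open arm. Order the arms chosen in these rounds by their last pull, latest first, and let $k$ be the $i$-th of them.

Just before the last pull of $k$, the first $i$ arms in this order are all open, because indices never decrease. Arm $k$ has the fewest pending pulls among them, hence at most $\tau/i$. It also has at most $s_k-1$ returned pulls. So it is pulled at most $s_k+\tau/i$ times in total. Summing gives $n+1\le s+\tau\cH_K$, which contradicts the assumption on $n$.
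\end{proof}

\paragraph{Parameter free case: Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:epoch}
On $\mathcal G$, suppose an arm is open at the end of an epoch of length $m=8\lambda w$. Then
\begin{itemize}
\item[(a)] under $(P_\tau)$, $m\le14s+32\lambda\tau$;
\item[(b)] under $(R_\eta)$, $m\le6(1+\eta)s$;
\item[(c)] under $(D_d)$, if $m\ge8d$, then $m\le16\cdot2^{8\lambda d/m}s$.
\end{itemize}
\end{lemma}

\begin{proof}
We count only the pulls made in Step 6. Say that an arm is open in a stage if it is open at the start of that stage. Let $Z$ be the number of pulls in the epoch that go to arms open in the current stage. We bound $Z$ from below and from above.

Call a stage \emph{complete} if every open arm receives its whole quota. Some arm is open in all stages. In the $i$-th complete stage, its quota is at least $2^{i-1}w/4^\lambda$ and at most $w$. So there are at most $2\lambda+1$ complete stages. Open arms head the list, so in every other stage they receive all $w$ pulls. Hence
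\begin{equation}\label{eq:Z}
Z\ge(6\lambda-1)w\ge m/2+w.
\end{equation}

Let $\kappa=\lceil w/4^\lambda\rceil$. Since $K\le s$ and $K\le2^{\lambda-1}$,
\begin{equation}\label{eq:kappa}
K\kappa\le s+2^{-\lambda-1}w\le s+w/4.
\end{equation}
Let $A_{k,r}$ count the pulls of arm $k$ in this epoch before stage $r$, and let $Q_{k,r}$ be its quota in stage $r$. A quota doubles only after it has been served. By induction,
\begin{equation}\label{eq:growth}
Q_{k,r}\le A_{k,r}+\kappa,\qquad\text{and so}\qquad A_{k,r+1}+\kappa\le2(A_{k,r}+\kappa).
\end{equation}
If $k$ is open in stage $r$, then at the start of that stage $A_{k,r}\le T_k+\tau_k$ and $T_k<s_k$.

(a) Suppose $k$ is open in stage $r$ and $A_{k,r}\ge2s_k+\kappa$. Then, at the start of the stage,
\[
\tau_k\ge A_{k,r}-s_k\ge(A_{k,r}+\kappa)/2\ge Q_{k,r}/2.
\]
Such arms therefore receive at most $2\tau$ pulls per stage in total. By \eqref{eq:growth}, the stages with $A_{k,r}<2s_k+\kappa$ give arm $k$ at most $4s_k+3\kappa$ pulls altogether. With \eqref{eq:kappa}, we get $Z\le16\lambda\tau+7s+3w/4$. Now use \eqref{eq:Z}.

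(b) In the last stage $r$ in which $k$ is open, $A_{k,r}\le(1+\eta)s_k$. By \eqref{eq:growth} and \eqref{eq:kappa}, $Z\le2(1+\eta)s+K\kappa\le3(1+\eta)s+w/4$. Again use \eqref{eq:Z}.

(c) Put $D=\lceil d/w\rceil$. The assumption $m\ge8d$ gives $D\le\lambda$. Let $r$ be the last stage in which $k$ is open, and let $r'=\max\{r-D,1\}$. The pulls counted in $A_{k,r'}$ have all returned by the start of stage $r$, so $A_{k,r'}<s_k$. By \eqref{eq:growth}, $A_{k,r+1}\le2^{D+1}(s_k+\kappa)$. The first inequality of \eqref{eq:kappa} then gives $Z\le2^{D+2}s+w$. By \eqref{eq:Z}, $m\le2^{D+3}s\le16\cdot2^{d/w}s$, and $d/w=8\lambda d/m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on $\mathcal G$ and let $n\ge2^{25}N$. Since $S\ge K\log2$ and $\lambda\le K$, the first epoch ends by round $n$. Epoch lengths double, so the last finished epoch has length $m>n/4\ge2^{23}N$. Suppose an arm is open at its end. Recall that $s\le2^{18}S$, and note that $\lambda\le3\log(2K)$.

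Under $(P_\tau)$ or $(R_\eta)$, this contradicts Lemma~\ref{lem:epoch}(a) or (b).

Under $(D_d)$, put $x=d\log(2K)/S$ and $y=m/S$. Since $m\ge8d$, Lemma~\ref{lem:epoch}(c) gives
\[
y\log_2(y/2^{22})\le24x.
\]
On the other hand,
\[
y\ge2^{23}\Big(1+\frac{x}{\log(2+x)}\Big)\ge2^{22}\sqrt{2+x}.
\]
The last step is clear for $x\le2$. For $x\ge2$ it follows from $x\ge(2+x)/2$ and $\log(2+x)\le\sqrt{2+x}$. Therefore $y\log_2(y/2^{22})\ge\frac y2\log(2+x)>2^{22}x$, a contradiction.

So no arm is open after round $n$, and the output is correct.
\end{proof}

\paragraph{Lower bound: Theorem~\ref{thm:lower} and Proposition~\ref{prop:false}}
We first construct the alternative arms. Write $h(\nu)$ for the value of $h_k$ when $\nu_k=\nu$.

\begin{lemma}\label{lem:mirror}
Let $\nu$ be the distribution of an arm as in Theorem~\ref{thm:lower}. There is $\nu'\in\cP_p$, with mean on the other side of $b$, such that
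\[
\KL(\nu,\nu')\le\frac{66}{\beta h(\nu)}\qquad\text{and}\qquad h(\nu')\le27\beta^{-2}h(\nu).
\]
\end{lemma}

\begin{proof}
By symmetry assume $\mu=b+\Delta$, and write $h=h(\nu)$. For $p<\infty$ we use $(q-1)(p-1)=1$ and $(2-q)(p-1)=p-2$.

\emph{Case 1: $\sigma^2\le32\Delta^{2-q}$.} Then $h\le33\Delta^{-q}$. Put $y=\beta\Delta^{1-q}$ and $a=2\Delta/y=2\Delta^q/\beta$. Let $\nu'$ be the mixture of $\nu$ and the point mass at $b-y$, with weights $1/(1+a)$ and $a/(1+a)$. Its mean is $b-\Delta/(1+a)$.

For $p=\infty$, we have $b-y=b-\beta\in[0,1]$. For $p<\infty$, we have $\E_{\nu'}|X-b|^p\le2^{-p}+ay^p=2^{-p}+2\beta^{p-1}\le1$. So $\nu'\in\cP_p$. Since $\nu'\ge\nu/(1+a)$, we get $\KL(\nu,\nu')\le\log(1+a)\le66/(\beta h)$. Finally, $ay^2\le\Delta^{2-q}$ and $1+a\le3/\beta$, so
\[
h(\nu')\le(1+a)\frac{\sigma^2+\Delta^2+\Delta^{2-q}}{\Delta^2}+(1+a)^q\Delta^{-q}\le3(1+a)^2h\le27\beta^{-2}h.
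\]

\emph{Case 2: $\sigma^2>32\Delta^{2-q}$.} Then $h\le\frac{33}{32}\sigma^2/\Delta^2$. Let $G=X-\mu$, so that $\|G\|_p\le1$. Put $y=\sigma^2/(32\Delta)$, $Z=G\mathbf 1\{|G|\le y\}$ and $v=\E Z^2=\E[GZ]$. For $p=\infty$ we have $y>1$, so $v=\sigma^2$. For $p<\infty$ we have $\sigma^2-v\le y^{2-p}$, while $\sigma^2y^{p-2}=\sigma^{2(p-1)}/(32\Delta)^{p-2}>32$. In both cases $v\ge\sigma^2/2$.

Let $\nu'$ have density $f=1-(2\Delta/v)(Z-\E Z)$ with respect to $\nu$. Then $\E f=1$ and $|f-1|\le8\Delta y/\sigma^2=1/4$, so $\nu'\in\cP_p$. Its mean is $\mu-2\Delta=b-\Delta$, and its variance is at most $\E[fG^2]\le5\sigma^2/4$. Hence $h(\nu')\le5h/4$. Since $-\log(1-z)\le z+z^2$ for $|z|\le1/4$,
\[
\KL(\nu,\nu')\le\E(1-f)^2\le4\Delta^2/v\le8\Delta^2/\sigma^2\le9/h.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cube}
For each $k$, let $\nu_k^0,\nu_k^1$ have means on opposite sides of $b$, with $\KL(\nu_k^0,\nu_k^1)\le1/\gamma_k$. Put $\Gamma=\sum_k\gamma_k$. Under any fixed schedule, an $n$-round algorithm that errs with probability at most $\epsilon\le1/8$ on every instance $(\nu_k^{\theta_k})_k$, $\theta\in\{0,1\}^K$, satisfies
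\[
n\ge\frac16\sum_k\gamma_k\log\frac{\Gamma}{\epsilon\gamma_k}.
\]
\end{lemma}

\begin{proof}
Draw $\theta$ uniformly, and read the output as an estimate $\hat\theta$. Define
\[
E_k=\{\hat\theta_k=0,\ \hat\theta_j=\theta_j\text{ for all }j\ne k\},\qquad\epsilon_k=\bP(E_k\mid\theta_k=1).
\]
Then $\bP(E_k\mid\theta_k=0)\ge7/8$ and $\epsilon_k\le1/8$. On $E_k\cap\{\theta_k=1\}$, arm $k$ is the only mistake. These events are disjoint, so $\sum_k\epsilon_k\le2\epsilon$.

Compare the joint laws of $(\theta_j)_{j\ne k}$, the observations and the output under $\theta_k=0$ and under $\theta_k=1$. By the chain rule, their divergence is $\E[T_k(n)\mid\theta_k=0]\,\KL(\nu_k^0,\nu_k^1)$. The divergence between Bernoulli laws with means $x$ and $y$ is at least $x\log(1/y)-\log2$. Data processing applied to $E_k$ therefore gives
\[
\frac{2\E T_k(n)}{\gamma_k}\ge\frac78\log\frac1{\epsilon_k}-\log2\ge\frac12\log\frac1{\epsilon_k}.
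\]
Summing and using Gibbs' inequality yields $n\ge\frac14\sum_k\gamma_k\log(\Gamma/(2\epsilon\gamma_k))$. The claim follows because $\Gamma/(\epsilon\gamma_k)\ge8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\nu_k'$ from Lemma~\ref{lem:mirror}. Part (a) follows from the minimum in \eqref{eq:S}. Part (b) is Lemma~\ref{lem:cube} with $\gamma_k=\beta h_k/66$.

For (c), the schedule maintains a set of \emph{held} arms, initially $[K]$. Pulls of held arms stay pending, and all other pulls return at once. When a pull brings the number pending to $\tau+1$, the schedule releases a held arm with the most pending pulls and returns all its pulls in that round. Thus $(P_\tau)$ holds.

An arm released while $i$ arms are held has been pulled at least $(\tau+1)/i$ times. So if $n<(\tau+1)\cH_K$, some arm is still held at the end, and none of its rewards has been seen. Draw the instance uniformly from $\mathcal F$. The likelihood of the observed history does not depend on the distribution of a held arm. Given that history, the two sides of the threshold are equally likely for this arm. The average error probability is therefore at least $1/2$.
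\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:false}]
Let $b=1/2$, and let each arm be $\mathrm{Ber}(1/4)$ or $\mathrm{Ber}(3/4)$, uniformly and independently. Then $H=7K$. After the two initial rewards per arm, run the schedule above. It satisfies $(P_\tau)$, and it satisfies $(R_\eta)$ with $\eta=\tau$.

Choose $K$ with $\cH_K>C+1$. Put $\epsilon=1/20$ and $n=\lfloor(C+1)\tau\rfloor$. For large $\tau$, condition \eqref{eq:old} holds with $\delta=0$. Yet some arm is still held at the end. Its two rewards have likelihood ratio between $1/9$ and $9$, so either side has posterior probability at least $1/10$. The average error probability is at least $1/10>\epsilon$.
\end{proof}

\paragraph{Constant delay: Theorem~\ref{thm:delay}}
Write $L=\log(K/\epsilon)$ and $x=d\log K/\bar H$. For every $p$, an arm $\mathrm{Ber}(1/2\pm\xi)$ lies in $\cP_p$ and has $h\le2\xi^{-2}$. An arm with constant reward $1$ has $h\le4$.

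\begin{proof}[Proof of the lower bound]
Consider an algorithm that meets the guarantee with budget $n$.

\textbf{Step 1.} We have $n>d$, since otherwise no reward returns. Next use the pairs $\mathrm{Ber}(1/2\pm\xi)$ with $\xi^2=2K/\bar H\le1/16$. Their divergence is at most $4\xi^2/(1/4-\xi^2)\le44K/\bar H$. Lemma~\ref{lem:cube} gives
\begin{equation}\label{eq:stat}
n\ge\bar HL/264.
\end{equation}

\textbf{Step 2: A ladder of arms.} Split the rounds into $R=\lceil n/d\rceil$ consecutive periods of length at most $d$. The pulls in a period depend only on rewards of pulls from earlier periods. Put $g=\lceil16000R^4(1+n/\bar H)\rceil$. We claim that
\begin{equation}\label{eq:ladder}
K<g^{R+1}.
\end{equation}
Suppose not. For $j=0,\dots,R$, define
\[
m_j=g^{R-j},\qquad\xi_j^{-2}=\frac{\bar H}{8Rm_j},\qquad a_j=\frac{\xi_j^{-2}}{100R^2}.
\]
Since $\bar H\ge32g^{R+1}$, we have $a_j\ge4$ and $\xi_j\le1/4$.

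For each $j<R$, take $m_j$ arms $\mathrm{Ber}(1/2+\xi_j)$. This uses at most $K-1$ arms. Add one \emph{special} arm, and give all remaining arms constant reward $1$. Let $\bP_j^\pm$ be the law of the experiment when the special arm is $\mathrm{Ber}(1/2\pm\xi_j)$, and let $\mathbb Q$ be the law when it is $\mathrm{Ber}(1/2)$. Under $\bP_R^\pm$ we have $H\le\bar H/4+\bar H/4+4K\le\bar H$.

We may assume that the algorithm first permutes the arms uniformly at random, as this preserves its guarantee. Then, under $\bP_j^+$ with $j<R$, the special arm is pulled at most $n/m_j$ times in expectation.

Call an event \emph{$j$-local} if it depends on the special arm only through its first $\lfloor a_j\rfloor$ rewards. We have $\KL(\mathrm{Ber}(1/2\pm\xi),\mathrm{Ber}(1/2))\le4\xi^2$. By Pinsker's inequality, every $j$-local event $E$ satisfies
\[
|\bP_j^\pm(E)-\mathbb Q(E)|\le\sqrt{2a_j\xi_j^2}\le0.15/R.
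\]

Let $N_r$ count the pulls of the special arm in periods $1,\dots,r$, with $N_0=0$. It depends on the special arm only through its first $N_{r-1}$ rewards. So the event
\[
E_r=\{N_i\le a_i\text{ for all }i<r,\ N_r>a_r\}
\]
is $(r-1)$-local. By Markov's inequality,
\[
\bP_{r-1}^+(E_r)\le\frac{n}{m_{r-1}a_r}=\frac{800R^3n}{g\bar H}\le\frac{0.1}R.
\]
Hence $\mathbb Q(E_r)\le0.25/R$, and $F=\{N_r\le a_r\text{ for all }r\le R\}$ has $\mathbb Q(F)\ge3/4$.

The intersection of $F$ with either answer on the special arm is $R$-local. The error probabilities under $\bP_R^+$ and $\bP_R^-$ therefore sum to at least $3/4-0.3>2\epsilon$. This contradiction proves \eqref{eq:ladder}.

\textbf{Step 3.} Since $n>d$, we have $R+1\le3n/d$. If $R\ge\log K$, then $n\ge d\log K/3$, which with Step 1 gives $n\ge c\Phi$.

Otherwise put $y=n/\bar H$. By \eqref{eq:stat}, $R\le264y$, so $\log g\le C\log(2+y)$. Then \eqref{eq:ladder} gives $x\le3Cy\log(2+y)$. Considering the cases $y\ge x$ and $y<x$, we obtain $y\ge cx/\log(2+x)$. With Step 1, this again gives $n\ge c\Phi$.
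\end{proof}

\begin{proof}[Proof of the upper bound]
Let $L_0$ be a large universal constant. If $L\le L_0$ or $x\ge L^2$, then $\log(2+x/L)\ge c\log(2+x)$. In that case Theorem~\ref{thm:main} with $S=\bar HL$ gives the result.

Now let $L>L_0$ and $x<L^2$. Then $\log(2+x)\le3\log L$, and the hypothesis gives $\log L\le4\log K/\log L$. It therefore suffices to reach error probability $\epsilon$ with budget
\begin{equation}\label{eq:target}
O\big(\bar HL+d\log K/\log L+d\log L\big).
\end{equation}
The idea is to search for a good block length with few votes, and then to confirm it with many.

\textbf{Step 1: The procedure.} Let $g$ be the power of two in $(\sqrt L/2,\sqrt L]$, and let $J=\lceil32L\rceil$. Let $u_0$ be the least power of two that is at least $\bar H/K$, and put $u_r=u_0g^r$. Let $\rho\ge0$ be the least integer with $u_{\rho+1}>\bar H/L$. Then $g^\rho\le K$ and $u_\rho>\bar H/(gL)$.

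In phase $r=1,\dots,\rho$, apply the following to all undecided arms, always with fresh rewards.
\begin{itemize}
\item Pull the arm $gu_r$ times. A power of two $u\in[u_{r-1},u_r]$ \emph{passes} if at least $0.7g$ of the first $g$ blocks of length $u$ cast the same nonzero vote.
\item If some length passes, let $\hat u$ be the smallest one, and draw $J$ new blocks of length $\hat u$. If more than half cast the same nonzero vote, decide the arm accordingly.
\end{itemize}
After each of the two steps, wait $d$ rounds, discarding the rewards of the pulls made while waiting. The waiting costs $2d\rho=O(d\log K/\log L)$ rounds. Different arms evolve independently. Phase $r$ costs an arm at most $J(u_{r-1}+\hat u)\le2Ju_r$ pulls, where $\hat u=0$ if no length passes.

By Lemma~\ref{lem:vote} and Hoeffding's inequality, some decision is wrong with probability at most $K\rho e^{-J/8}\le K^2e^{-4L}\le e^{-2L}$.

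\textbf{Step 2: One arm.} Let $u^*$ be the least power of two with $u^*\ge u_0$ and $u^*>900h_k$. These numbers sum over the arms to at most $1802\bar H$. Let $r^*\ge1$ be the least integer with $u_{r^*}\ge u^*$, so that $u_{r^*-1}\le u^*$.

Consider a phase $r\ge r^*$ that the arm enters, and put $v=\max\{u^*,u_{r-1}\}$. The arm is decided in this phase with $\hat u\le v$, unless one of three events occurs:
\begin{itemize}
\item the length $v$ does not pass;
\item a length whose vote is right with probability below $0.6$ passes;
\item the vote at length $\hat u$ is right with probability at least $0.6$, but the $J$ new blocks give no right majority.
\end{itemize}
By Lemma~\ref{lem:vote} and Hoeffding's inequality, their total probability, given the past, is at most
\[
e^{-g/200}+2(1+\log_2g)e^{-g/50}+e^{-J/50}\le g^{-2},
\]
provided $L_0$ is large enough.

The phases before $r^*$ cost at most $4Ju^*$ pulls. Phase $r^*$ costs at most $2Ju^*+g^{-2}\cdot2Jgu^*\le3Ju^*$ in expectation. For $i\ge1$, phase $r^*+i$ is entered with probability at most $g^{-2i}$ and costs at most $2Jg^{i+1}u^*$. So the expected cost of the arm is at most $11Ju^*$. Its cost is always at most $\sum_{r=1}^\rho2Ju_r\le4J\bar H/L\le132\bar H$.

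The arm stays undecided with probability at most $u^*/u_\rho$. This is trivial if $r^*>\rho$. Otherwise the probability is at most $g^{-(\rho-r^*+1)}=u_{r^*-1}/u_\rho$.

\textbf{Step 3: All arms.} For independent $Z_k\in[0,z]$, the bound $\E e^{Z_k/z}\le e^{2\E Z_k/z}$ gives
\[
\bP\Big(\sum_kZ_k\ge2\sum_k\E Z_k+2zL\Big)\le e^{-2L}.
\]
Apply this to the costs and to the indicators of being undecided. With probability at least $1-2e^{-2L}$, the phases use $O(\bar HL)$ pulls apart from waiting, and leave $O(gL)=O(L^2)$ arms undecided. If either bound is exceeded, stop and answer arbitrarily.

Otherwise run \PF\ afresh on the undecided arms. By Theorem~\ref{thm:main} with $\tau=d$, it classifies them with error probability at most $\epsilon/2$ in $O(\bar HL+d\log L)$ rounds. The total budget is \eqref{eq:target}, and the total error probability is at most $3e^{-2L}+\epsilon/2\le\epsilon$.
\end{proof}

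\end{document}
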